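# Training-Set Conditionally Valid Prediction Sets from a Single Uncensored Nuisance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower prediction bounds for right-censored survival times can be calibrated to be valid conditionally on the training set. Si and Qiu (2025) do so when the survival and censoring distributions are both estimated consistently and a cross term in the two errors is $o_p(n^{-1/2})$.

We show that, because the guarantee is one-sided, neither estimator needs to be consistent. It suffices to estimate the conditional hazard of the observed follow-up time, which is never censored, at rate $o_p(n^{-1/4})$, and to shorten the bound at random for a vanishing fraction of subjects. The coverage estimator remains efficient when the usual product condition holds. We determine the optimal excess coverage, up to constants, for every combination of nuisance errors and every such fraction. We also show that root-$n$ calibration is possible when the follow-up hazard alone has smoothness $s>d/4$ in $d$ covariates, and impossible when $s<d/4$. The survival hazard alone, or the censoring hazard alone, would need $s\ge d/2$.

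## 1 Introduction

A lower prediction bound (LPB) is a time that a new subject outlives with prescribed probability. An LPB is usually fitted once and used many times, so its coverage should hold with high confidence given the data. This is training-set conditional, or probably approximately correct (PAC), validity (Vovk, 2012). Right-censoring makes it hard to achieve, since coverage is no longer observed. A bound calibrated for the follow-up time is always valid, but it remains conservative in large samples.

Candès et al. (2023) and Gui et al. (2024) remove this conservatism when all censoring times are recorded. Sesia and Svetnik (2024), Farina et al. (2025) and Wang et al. (2026) treat general right-censoring. Their guarantees allow a coverage shortfall that vanishes with the nuisance error. Si and Qiu (2025) propose TCsurv, which allows no shortfall and approximates only the confidence level. This is the asymptotically PAC (APAC) guarantee of Qiu et al. (2023). TCsurv requires consistent estimators of both the survival and censoring distributions, with a cross integrated error of order $o_p(n^{-1/2})$.

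Such conditions are standard in survival analysis (Ying, 2023; Westling et al., 2024). For related functionals, the product of two black-box errors is known to be the optimal estimation error (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Methods that tolerate one inconsistent nuisance estimator use additional structure and still need the other to be consistent (Benkeser et al., 2017; Gu et al., 2026).

These results concern two-sided estimation, whereas a PAC guarantee needs only a lower confidence bound on coverage. In this paper, we show that this changes what must be learned. The follow-up hazard is the sum of the survival and censoring hazards, and for validity, **knowing the sum is as good as knowing both terms**. The table summarizes Theorems 4–6. Excess coverage is measured at a law where the fitted models are correct, among procedures valid under the stated assumption.

| Assumption is placed on | Optimal excess coverage at accuracy $\varepsilon$ | Smoothness for root-$n$ calibration |
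|---|---|---|
| survival hazard only | $n^{-1/2}+\varepsilon$ | $s\ge d/2$ is necessary |
| censoring hazard only | $n^{-1/2}+\varepsilon$ | $s\ge d/2$ is necessary |
| both hazards | $n^{-1/2}+\varepsilon^2$ | threshold $d/4$ |
| **their sum only** | $n^{-1/2}+\varepsilon^2$ | threshold $d/4$ |

To our knowledge, the last row is new. It holds in models where coverage has no uniformly consistent estimator.

Several earlier ideas enter the argument. Donoho (1988) showed that one-sided inference can be possible when two-sided inference is not. Zhang and Janson (2020) and Ji et al. (2023) use duality to obtain bounds that stay valid under a wrong working model. Our use of undersmoothing on independent folds follows Newey and Robins (2018). Our lower bounds use random-sign mixtures, as in Robins et al. (2009).

Section 2 gives the setup and Section 3 the method. Section 4 establishes validity and Section 5 optimality. All proofs are in Appendix A.

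## 2 Preliminaries

### 2.1 Right-censored data

Let $W$ be the covariate, $T$ the survival time and $C$ the censoring time, with joint law $P_0$. We observe i.i.d. copies of $O=(W,\Delta,Y)$, where $Y=T\wedge C$ and $\Delta=\mathbb 1\{T\le C\}$. Prediction bounds lie below a fixed horizon, which we scale to $1$. Fix $B\ge4$. All laws in this paper satisfy the following conditions.

**Condition 1 (Conditional independence).** $T$ and $C$ are independent given $W$.

**Condition 2 (Bounded hazards).** On $[0,1]$, $T$ and $C$ have conditional hazard functions $\lambda_0(t\mid w)$ and $\gamma_0(t\mid w)$ with values in $[0,B]$.

Let $S_0$ and $G_0$ be the corresponding conditional survival functions. The follow-up time $Y$ has conditional survival function and hazard
$$H_0=S_0G_0,\qquad \mu_0=\lambda_0+\gamma_0 .$$
We write $\|f\|^2=E\int_0^1f(t\mid W)^2\,dt$ and $P_0f=\int f\,dP_0$. Fitted functions are held fixed in these expectations.

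### 2.2 Lower prediction bound

An LPB is a function $L(w,u)\in[0,1]$. Its coverage is
$$\Psi(P;L)=P\{T>L(W,U)\},$$
where $U$ is an independent uniform variable on $[0,1]$.

Fix $\alpha,\beta\in(0,1/2)$. A data-dependent bound $\hat L$ is *PAC* on a class of laws if, for every $P$ in the class,
$$\Pr\{\Psi(P;\hat L)\ge1-\alpha\}\ge1-\beta .$$
It is *APAC* if this holds with $1-\beta-o(1)$ on the right, and *uniformly APAC* if the $o(1)$ term is uniform over the class. Its expected excess coverage is
$$\mathcal E(\hat L;P)=E_P\{\Psi(P;\hat L)-(1-\alpha)\}_+ .$$

We split the data into a training set and a calibration set, each of size $n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $B,\alpha,\beta$ and other quantities declared fixed.

## 3 Methodology

### 3.1 Estimation of nuisance functions

On the training set we fit a survival hazard $\lambda_n$ with values in $[1/B,B]$ and a follow-up hazard $\mu_n$ with values in $[0,2B]$. Let $S_n$ and $H_n$ be their survival functions. Fitting $\mu_n$ is an uncensored problem that uses only $(W,Y)$.

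Put $\gamma_n=\mu_n-\lambda_n$, which may be negative, and define
$$\varepsilon_S=\|\lambda_n-\lambda_0\|,\qquad \varepsilon_G=\|\gamma_n-\gamma_0\|,\qquad \varepsilon_H=\|\mu_n-\mu_0\| .$$

For $\tau\in\mathcal T_n=\{0,1/n,\dots,1\}$ and a chosen $\omega=\omega_n\in[0,1]$, the candidate bounds are
$$q_\tau(w)=\sup\{t\in[0,1]:S_n(t\mid w)\ge1-\tau\},\qquad L_\tau(w,u)=q_\tau(w)\min(1,u/\omega).$$
We set $L_\tau=q_\tau$ when $\omega=0$. A subject receives the fitted quantile with probability $1-\omega$, and a uniformly shortened version otherwise. Write $\Psi_\tau=\Psi(P_0;L_\tau)$.

### 3.2 One-step estimator

For a weight function $v$ and $\ell\in[0,1]$, define
$$\phi(\ell;O)=S_n(\ell\mid W)\Big[1-\Delta\mathbb 1\{Y\le\ell\}v(Y\mid W)+\int_0^{\ell\wedge Y}v(t\mid W)\lambda_n(t\mid W)\,dt\Big].$$
Unless stated otherwise, $v=1/H_n$. Then $\phi$ is the uncentered influence function used by TCsurv, with $H_n/S_n$ as the censoring estimator.

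Let $\phi_\tau(O)=\int_0^1\phi(L_\tau(W,u);O)\,du$, and let $\hat\psi_\tau$ and $\hat\sigma_\tau^2$ be its empirical mean and variance on the calibration set. The remainder is
$$b_\tau=\Psi_\tau-P_0\phi_\tau .$$
Only a negative remainder threatens validity.

**Theorem 1 (One-sided remainder).** *Uniformly in $\tau$ and $\omega$,*
$$|b_\tau|\lesssim\varepsilon_S\varepsilon_G,\qquad -b_\tau\lesssim\delta(\varepsilon,\omega):=\min\Big\{\varepsilon_S\varepsilon_G,\ \varepsilon_S\varepsilon_H,\ \varepsilon_G\varepsilon_H,\ \frac{\varepsilon_H^2}{\omega}\Big\}.$$
*The last entry is omitted when $\omega=0$.*

The first inequality is the usual product bound. The entry $\varepsilon_H^2/\omega$ holds however wrong $S_n$ is.

To see why, split the remainder into a nonnegative term and a cross term. The first is quadratic in the error of $S_n$ at the bound. The second couples the follow-up error with the error of $S_n$ at all earlier times. Random shortening makes the nonnegative term include those earlier times, so that we can complete the square.

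### 3.3 Confidence lower bound and selection

We use the fixed-sequence rule of Qiu et al. (2023) and Si and Qiu (2025). With $z_\beta$ the standard normal $(1-\beta)$-quantile, let
$$\hat\tau=\max\big\{\tau\in\mathcal T_n:\ \hat\psi_{\tau'}-z_\beta\hat\sigma_{\tau'}/\sqrt n\ge1-\alpha\ \text{ for all }\tau'\in\mathcal T_n,\ \tau'\le\tau\big\}.\tag{1}$$
We report $L_{\hat\tau}$, with the convention $\max\emptyset=0$.

## 4 Theoretical guarantee

### 4.1 Arbitrary nuisance estimators

Let $\phi^0_\tau$ be $\phi(q_\tau(W);O)$ with $(S_n,\lambda_n,v)$ replaced by $(S_0,\lambda_0,1/H_0)$, keeping $q_\tau$ fixed. Then $D_\tau=\phi_\tau^0-P_0\phi_\tau^0$ is the efficient influence function for the coverage of $q_\tau$ (Si and Qiu, 2025, Theorem 1).

**Theorem 2 (Validity and efficiency).**

*(a) If $\delta(\varepsilon,\omega_n)=o_p(n^{-1/2})$, then $L_{\hat\tau}$ is APAC. In particular, it suffices that*
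$$\varepsilon_H^2=o_p(\omega_nn^{-1/2}).\tag{2}$$

*(b) $\Psi_{\hat\tau}\le\max(1-\alpha,\Psi_1)+O_p(n^{-1/2}+\varepsilon_S\varepsilon_G)$.*

*(c) If $\omega_n+\varepsilon_S+\varepsilon_G=o_p(1)$ and $\varepsilon_S\varepsilon_G=o_p(n^{-1/2})$, then*
$$\max_{\tau\in\mathcal T_n}\Big|\hat\psi_\tau-\Psi_\tau-\frac1n\sum_{i=1}^nD_\tau(O_i)\Big|=o_p(n^{-1/2}).\tag{3}$$

If $\varepsilon_H=o_p(n^{-1/4})$, then (2) holds for every fixed $\omega>0$ and for $\omega_n\to0$ slowly enough. The estimator $S_n$ need not converge to anything. Its quality affects only how tight the bound is. The term $\Psi_1$ in (b) covers the case where the horizon is too short to reach coverage $1-\alpha$. Part (c) gives the same first-order expansion as TCsurv.

For example, let $Y\mid W$ follow a regular parametric model, and let $P_0(\Delta=1\mid Y,W)$ be an arbitrary measurable function. Neither $\lambda_0$ nor $\gamma_0$ can be estimated at any uniform rate, yet (2) holds with $\omega_n=n^{-1/4}$.

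Randomization at prediction time can be avoided when $W$ has a bounded density. Partition the covariate space into cells of probability at most $n^{-3}$, and draw one value of $U$ per cell, once. By Chebyshev's inequality and a union bound, this changes the $\Psi_\tau$ by $O_p(1/n)$ uniformly. The proof of (a) is unaffected.

Taking $\omega=\tau=1$ gives $\Psi_1=E(T\wedge1)$, and $\hat\psi_1$ is the ordinary one-step estimator of this restricted mean. Its confidence bound involves no randomization.

**Corollary 3 (Restricted mean survival time).** *If $P_0(T\le1)>0$ and $\varepsilon_H=o_p(n^{-1/4})$, then with $\omega=1$,*
$$\Pr\{E(T\wedge1)\ge\hat\psi_1-z_\beta\hat\sigma_1/\sqrt n\}\ge1-\beta-o(1).$$

### 4.2 A smooth follow-up hazard

Fix $d$ and $s>0$. Let $\mathcal H_s$ consist of the laws for which:

- $W$ has a density on $[0,1]^d$ with values in $[1/B,B]$;
- $\mu_0(t\mid\cdot)$ has Hölder norm of order $s$ at most $B$, for every $t\in[0,1]$.

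No smoothness is required of $\lambda_0$, of $\gamma_0$, of the covariate density, or in time.

For $s>d/4$, we construct a weight with small bias. Fix $\theta$ and $\nu$ with
$$\max\{2/3,\ d/(4s)\}<\theta<1,\qquad 0<\nu<\min\{(s\wedge1)\theta/d,\ (1-\theta)/2\},$$
and fix an integer $J\ge1/\nu$. Partition $[0,1]^d$ into cubes of side $h$, where $h^d\asymp n^{-\theta}$. Divide the training set into $J+2$ folds of nearly equal size. One fold is used for $S_n$, and the others are numbered $0,\dots,J$.

1. From fold $0$, let $\hat H_0(\cdot\mid w)$ be the empirical survival function of $Y$ in the cube containing $w$. Let $\tilde H(t\mid w)$ be $\inf_{u\in[0,1]}\{\hat H_0(u\mid w)+2B|t-u|\}$, clipped to $[e^{-2B},1]$.
2. From each fold $k\ge1$, let $\hat H_k(t\mid w)$ be the least-squares fit of $\mathbb 1\{Y>t\}$ by a polynomial in $W$ of degree less than $s$, within the same cube.
3. Set
$$v=\frac1{\tilde H}\sum_{j=0}^J\prod_{k=1}^j\Big(1-\frac{\hat H_k}{\tilde H}\Big).\tag{4}$$

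If any fit is undefined, set $v=1$.

**Theorem 4 (Root-$n$ calibration for $s>d/4$).** *Let $s>d/4$. Use the weight (4) and $\omega_n=1/\log n$. For any estimator $S_n$ as in Section 3.1, $L_{\hat\tau}$ is uniformly APAC on $\mathcal H_s$, and*
$$\Psi_{\hat\tau}\le\max(1-\alpha,\Psi_1)+O_p(n^{-1/2}+\varepsilon_S^2).$$
*If also $\varepsilon_S=o_p(n^{-1/4})$, then (3) holds.*

## 5 Optimality

We represent the fitted models by a law $P_*$ with uniform covariates on $[0,1]^d$, hazards $\lambda_*,\gamma_*\in[1/B,B/2]$, and $P_*(T>1)<1-\alpha$. The value $P_*(T>1)$ is regarded as fixed.

For $r=(r_S,r_G,r_H)$, let $\mathcal P(r)$ consist of the laws with uniform covariates whose hazards satisfy
$$\|\lambda-\lambda_*\|\le r_S,\qquad\|\gamma-\gamma_*\|\le r_G,\qquad\|\mu-\mu_*\|\le r_H .$$
A radius of $2B$ imposes no restriction. Procedures may depend on $P_*$ and $r$.

We also limit how often a procedure issues short bounds. Let $t_1=\alpha/(2B)$. Let $\mathcal L_\omega$ consist of the bounds $L$ for which
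$$\Psi(P_*;L)\le1-\alpha/2\quad\Longrightarrow\quad\Pr\{L(W,U)<t_1\}\le\omega .$$
Thus $\mathcal L_1$ contains every bound, and $\mathcal L_0$ contains the fitted quantile curves $q_\tau$.

**Theorem 5 (Optimal excess coverage).** *Uniformly over $n$, $r\in[n^{-1/2},2B]^3$ and $\omega\in[0,1]$,*
$$\inf_{\hat L}\mathcal E(\hat L;P_*)\ \asymp\ n^{-1/2}+\min\Big\{r_Sr_G,\ r_Sr_H,\ r_Gr_H,\ \frac{r_H^2}{\omega}\Big\}.$$
*The infimum is over all procedures based on $n$ observations that take values in $\mathcal L_\omega$ and are PAC on $\mathcal P(r)$.*

For unrestricted procedures the rate is
$$n^{-1/2}+(r_S\wedge r_H)(r_G\wedge r_H).$$
Each factor in the usual product can therefore be replaced by the follow-up error. The theorem also shows that random shortening, or something like it, is necessary. With only the follow-up model and $\omega=0$, the rate is $n^{-1/2}+r_H$.

**Theorem 6 (Smoothness thresholds).** *Let $P_*$ have both hazards equal to $1$. The following hold for all large $n$.*

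*(a) If $s<d/4$, every procedure that is uniformly APAC on $\mathcal H_s$ has*
$$\mathcal E(\hat L;P_*)\gtrsim n^{-4s/(d+4s)}\gg n^{-1/2}.$$
*This remains true if both $\lambda_0$ and $\gamma_0$ are required to be $s$-smooth.*

*(b) If $s<d/2$, the lower bound $n^{-2s/d}\gg n^{-1/2}$ holds when the smoothness condition in $\mathcal H_s$ is placed on $\lambda_0$ instead of $\mu_0$, or on $\gamma_0$ instead of $\mu_0$. It also holds on $\mathcal H_s$ for procedures with values in $\mathcal L_0$.*

The next result shows that the direction of the bound matters, and that some quantitative assumption is needed even for pointwise APAC validity. Part (b) is in the spirit of Ritov and Bickel (1990).

**Proposition 7.**

*(a) Let $0<r\le1$. Every upper prediction bound with values in $[0,1]$ that is PAC on $\mathcal P(r,r,0)$ has expected excess coverage $\gtrsim r^2$ at $P_*$.*

*(b) Consider the laws with uniform covariates and both hazards in $[1,2]$. No procedure is APAC at every such law and also has excess coverage $o_p(1)$ at every such law.*

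## 6 Discussion

Training-set conditional validity of an LPB can rest on one uncensored regression, at the accuracy usually demanded of two censored ones. The gain is largest when the follow-up distribution is easier to learn than its factors. This happens when the time of exit is simple to model but its cause is not, or when follow-up times are recorded for many more subjects than have an adjudicated event status. When the two fitted errors do not cancel, Theorem 5 reduces to the product rule.

The improvement has a cost: a fraction $\omega$ of subjects receive shortened bounds. Theorem 5 gives the exact order of this trade-off. By Proposition 7(a), knowing the follow-up distribution gives no such protection to upper bounds.

We have assumed bounded hazards, whereas TCsurv allows atoms. We have not settled the boundary case $s=d/4$ or the exact rate below it.

## Appendix A. Proof of theoretical results

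### A.1 The remainder

Fix $w$ and suppress it from the notation. Let
$$a=\lambda_0-\lambda_n,\qquad A(t)=\int_0^ta,\qquad\rho=vH_0,\qquad g(x)=e^{-x}-1+x .$$
Then $|a|\le B$ and $|A|\le B$.

An observed event has sub-density $H_0\lambda_0$, and a subject is at risk at time $t$ with probability $H_0(t)$. Hence
$$E\{\phi(\ell;O)\mid W=w\}=S_n(\ell)\Big(1-\int_0^\ell\rho a\Big).$$
Since $S_0=S_ne^{-A}$,
$$R(\ell):=S_0(\ell)-E\{\phi(\ell;O)\mid W=w\}=S_n(\ell)\Big\{g(A(\ell))+\int_0^\ell(\rho-1)a\Big\}.\tag{5}$$
Moreover, $b_\tau$ is the average of $R(L_\tau(W,U))$ over $(W,U)$.

**Lemma 8.** *Suppose $\omega>0$ and $\rho$ is absolutely continuous. Put*
$$m=\sup_{t\le1}|\rho(t)-1|+\Big(\int_0^1\rho'(t)^2\,dt\Big)^{1/2},\qquad I_\tau=\int_0^{q_\tau}A(t)^2\,dt .$$
*With $c_0=e^{-2B}/2$,*
$$E_UR(L_\tau)\ge\frac{c_0\omega}4I_\tau-\frac{3m^2}{2c_0\omega}.$$

*Proof.* Let $\ell\le q_\tau$. Integration by parts gives
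$$\int_0^\ell(\rho-1)a=\{\rho(\ell)-1\}A(\ell)-\int_0^\ell A\rho' .$$
We have $g(x)\ge e^{-B}x^2/2$ for $|x|\le B$, and $e^{-B}\le S_n\le1$. By (5) and Cauchy–Schwarz,
$$R(\ell)\ge c_0A(\ell)^2-m|A(\ell)|-mI_\tau^{1/2}\ge\frac{c_0}2A(\ell)^2-\frac{m^2}{2c_0}-mI_\tau^{1/2}.$$
With probability $\omega$, $L_\tau$ is uniform on $[0,q_\tau]\subset[0,1]$, so $E_UA(L_\tau)^2\ge\omega I_\tau$. To finish, use $mI_\tau^{1/2}\le c_0\omega I_\tau/4+m^2/(c_0\omega)$ and $\omega\le1$. ∎

*Proof of Theorem 1.* For $v=1/H_n$ we have $\rho(t)=\exp\{-\int_0^t(\mu_0-\mu_n)\}$. Therefore $E\,m(W)^2\lesssim\varepsilon_H^2$, and Lemma 8 gives $-b_\tau\lesssim\varepsilon_H^2/\omega$.

Dropping the nonnegative term $g(A(\ell))$ from (5) gives $-b_\tau\lesssim\varepsilon_S\varepsilon_H$.

Since $e^{-A(\ell)}-1=-\int_0^\ell e^{-A}a$, we can also write
$$R(\ell)=S_n(\ell)\int_0^\ell e^{-A(t)}\big\{e^{-\int_0^t(\gamma_0-\gamma_n)}-1\big\}a(t)\,dt .$$
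Hence $|b_\tau|\lesssim\varepsilon_S\varepsilon_G$.

Finally, $\varepsilon_S\le\varepsilon_G+\varepsilon_H$ implies $\varepsilon_S(\varepsilon_G\wedge\varepsilon_H)\le2\varepsilon_G\varepsilon_H$, which gives the remaining entry. ∎

### A.2 Calibration

**Lemma 9.** *Let $v$ depend only on the training set and be bounded by a constant with probability tending to one.*

*(a) Suppose $v\ge1$ or $\|v-1/H_0\|=o_p(1)$. If $\min_\tau b_\tau\ge-o_p(n^{-1/2})$, then $L_{\hat\tau}$ is APAC.*

*(b) $\Psi_{\hat\tau}\le\max(1-\alpha,\Psi_1)+\max_\tau|b_\tau|+O_p(n^{-1/2})$.*

*(c) If $\omega+\varepsilon_S+\|v-1/H_0\|=o_p(1)$ and $\max_\tau|b_\tau|=o_p(n^{-1/2})$, then (3) holds.*

*Each conclusion is uniform over any class of laws on which its hypotheses are uniform.*

*Proof.* Condition on the training set.

(a) We first bound the variance from below when $v\ge1$. Let $K(t)=E_U[S_n(L_\tau)\mathbb 1\{L_\tau\ge t\}]$. Then
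$$\phi_\tau=K(0)-\Delta\mathbb 1\{Y\le1\}K(Y)v(Y)+\int_0^{Y\wedge1}Kv\lambda_n .$$
Given $W$, the value of $\phi_\tau$ on $\{Y>1\}$ exceeds its value for an event at time $t\le1$ by at least $K(t)$. Comparing two conditionally independent copies gives
$$\operatorname{Var}(\phi_\tau\mid W)\ge H_0(1)\int_0^1K^2H_0\lambda_0\gtrsim\int_0^1K^2\lambda_0 .$$
Also $1-\Psi_\tau\le e^BE\int_0^1K\lambda_0$. By Cauchy–Schwarz,
$$\operatorname{Var}(\phi_\tau)\gtrsim(1-\Psi_\tau)^2.\tag{6}$$
If instead $\|v-1/H_0\|=o_p(1)$, apply (6) to the weight $1/H_0$. Changing back to $v$ alters the variance by $o_p(1)$, uniformly in $\tau$.

Let $\tau^*$ be the smallest grid point with $\Psi_{\tau^*}<1-\alpha$. If there is none, coverage is certain. Otherwise $\tau^*>0$, and $\tau^*$ does not depend on the calibration set. Undercoverage implies $\hat\tau\ge\tau^*$, and hence
$$\hat\psi_{\tau^*}-P_0\phi_{\tau^*}>z_\beta\hat\sigma_{\tau^*}/\sqrt n+b_{\tau^*}.\tag{7}$$
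The summands are bounded, and by (6) their variance is bounded away from zero. The Berry–Esseen theorem and the consistency of $\hat\sigma_{\tau^*}$ show that (7) has probability at most $\beta+o(1)$.

(b) The maps $\ell\mapsto\phi(\ell;o)$ have uniformly bounded supremum and total variation. Since $L_\tau$ is nondecreasing in $\tau$, $\phi_\tau$ is a difference of two uniformly bounded families that are nondecreasing in $\tau$.

In such a family, group together the members whose means lie in a common interval of length $x^2$. The smallest and largest members of a group form a bracket of $L_2(P_0)$ size $\lesssim x$. Thus $\{\phi_\tau\}$ has bracketing numbers $N_{[\,]}(x)\lesssim x^{-4}$ for $x\le1$.

For a uniformly bounded class with $L_2(P_0)$ norms below $x$, Lemma 19.36 of van der Vaart (1998) bounds the expected supremum of the empirical process by a constant times
$$\mathcal J(x)\Big\{1+\frac{\mathcal J(x)}{x^2\sqrt n}\Big\},\qquad\mathcal J(x)=\int_0^x\sqrt{1+\log N_{[\,]}(u)}\,du .$$
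Consequently,
$$E\max_\tau|\hat\psi_\tau-P_0\phi_\tau|\lesssim n^{-1/2}.\tag{8}$$

Because $\lambda_n\ge1/B$, both $q_\tau$ and $\Psi_\tau$ are Lipschitz in $\tau$. If $\hat\tau<1$, the inequality in (1) fails at $\hat\tau+1/n$. Combining these facts with (8) proves (b).

(c) The class $\{\phi_\tau-\phi_\tau^0\}$ is bounded and has polynomial bracketing numbers. Its $L_2(P_0)$ norms are $\lesssim\omega+\varepsilon_S+\|v-1/H_0\|=o_p(1)$. Apply the same maximal inequality, letting $n\to\infty$ and then $x\to0$. The empirical process indexed by this class is $o_p(1)$. Together with the assumption on $b_\tau$, this is (3). ∎

*Proof of Theorem 2 and Corollary 3.* Here $1\le v\le e^{2B}$ and $\|v-1/H_0\|\lesssim\varepsilon_H\le\varepsilon_S+\varepsilon_G$. Theorem 2 follows from Theorem 1 and Lemma 9.

In Corollary 3, failure of the confidence bound is the event (7) with $\tau^*$ replaced by $1$. Since $\Psi_1<1$, (6) applies, and $-b_1\lesssim\varepsilon_H^2=o_p(n^{-1/2})$. ∎

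### A.3 Proof of Theorem 4

All statements in this proof are uniform over $\mathcal H_s$. Let $\mathcal F$ be generated by $S_n$, fold $0$, and the covariates in folds $1,\dots,J$.

**Step 1: the local fits.** Since $nh^d$ grows polynomially, every fold has $\gtrsim nh^d$ observations in every cube with probability tending to one.

After a cube is rescaled to $[0,1]^d$, its covariates have density at least $B^{-2}$. The expected Gram matrix of the monomials of degree less than $s$ therefore has eigenvalues bounded below. Entrywise Hoeffding bounds and a union bound give the same for all empirical Gram matrices. Thus
$$\hat H_k(t\mid w)=\sum_il_{ik}(w)\mathbb 1\{Y_i>t\},\qquad\sum_i|l_{ik}(w)|\lesssim1,\qquad\sum_il_{ik}(w)^2\lesssim\frac1{nh^d},$$
and the weights $l_{ik}$ reproduce polynomials of degree less than $s$.

The Dvoretzky–Kiefer–Wolfowitz inequality, applied in each cube, gives
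$$\sup_{t,w}|\hat H_0-H_0|\lesssim h^{s\wedge1}+\{\log n/(nh^d)\}^{1/2}$$
with probability tending to one. The function $H_0$ is $2B$-Lipschitz in $t$ and lies in $[e^{-2B},1]$, so passing to $\tilde H$ does not increase this error. Hence $\sup|\tilde H-H_0|\le n^{-\nu}$ for large $n$, and $\tilde H$ is $2B$-Lipschitz in $t$.

We work on the $\mathcal F$-measurable event where these bounds hold. On it, $v(\cdot\mid w)$ has bounded supremum and total variation. Also $|v-1/\tilde H|\lesssim|\hat H_1-\tilde H|$. The bias and variance of $\hat H_1$ tend to zero, so $\|v-1/H_0\|=o_p(1)$.

**Step 2: the mean weight.** Let $\bar H_k=E(\hat H_k\mid\mathcal F)$ and $\bar v=E(v\mid\mathcal F)$. The folds are independent, so $\bar v$ is given by (4) with $\bar H_k$ in place of $\hat H_k$.

For a function of $t$, let $\|\cdot\|_{\rm Lip}$ be its supremum norm plus its Lipschitz constant. This norm is submultiplicative. Both $H_0$ and $\partial_tH_0=-\mu_0H_0$ have bounded Hölder norm of order $s$ in $w$. Polynomial reproduction therefore gives $\|\bar H_k-H_0\|_{\rm Lip}\lesssim h^s$.

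If every $\bar H_k$ were equal to $H_0$, then $\bar vH_0$ would equal $1-(1-H_0/\tilde H)^{J+1}$. Replacing the factors one at a time, we obtain
$$\|\bar vH_0-1\|_{\rm Lip}\lesssim h^s+n^{-\nu J}\le h^s+n^{-1}.$$

Let $\bar b_\tau$ be the remainder for the weight $\bar v$. Since $\theta>d/(4s)$, we have $h^{2s}\log n=o(n^{-1/2})$. Lemma 8 and (5) give
$$\bar b_\tau\ge\frac{c_0\omega}4EI_\tau(W)-o(n^{-1/2}),\qquad|\bar b_\tau|\lesssim\varepsilon_S^2+o(n^{-1/2}).\tag{9}$$

**Step 3: the noise in the weight.** By (5),
$$b_\tau-\bar b_\tau=E_{W,U}\Big[S_n(L_\tau)\int_0^{L_\tau}H_0(v-\bar v)a\Big].$$
Split this expectation over the cubes $Q_j$. Given $\mathcal F$, the resulting terms are independent and have mean zero.

Let $M_\tau(w)=\sup_{t\le q_\tau(w)}|A(t\mid w)|$. Since $H_0(v-\bar v)$ has bounded supremum and variation, integration by parts bounds the $j$th term by a constant times $E[\mathbb 1\{W\in Q_j\}M_\tau(W)]$.

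The function $A$ is $B$-Lipschitz with $A(0)=0$, so $M_\tau^3\le3BI_\tau$. By Cauchy–Schwarz and Jensen's inequality, the squares of these bounds sum to
$$\lesssim h^dEM_\tau^2\lesssim h^d(EI_\tau)^{2/3}.$$
Apply Hoeffding's inequality and a union bound over $\mathcal T_n$. With probability tending to one, for all $\tau$,
$$|b_\tau-\bar b_\tau|\lesssim(h^d\log n)^{1/2}(EI_\tau)^{1/3}.$$
Young's inequality with exponents $3$ and $3/2$ then gives
$$|b_\tau-\bar b_\tau|\le\frac{c_0\omega}4EI_\tau+O\{\omega^{-1/2}(h^d\log n)^{3/4}\}.$$
The last term is $o(n^{-1/2})$ because $\theta>2/3$.

Combining this with (9), we find $\min_\tau b_\tau\ge-o(n^{-1/2})$. Since $EI_\tau\le\varepsilon_S^2$, we also find $\max_\tau|b_\tau|\lesssim\varepsilon_S^2+o(n^{-1/2})$. Lemma 9 completes the proof. ∎

### A.4 Optimality

In this subsection $n$ is the total number of observations.

**Perturbations.** Let $p_1,p_2$ be functions on $[0,1]$ with $|p_1|+|p_2|\le\kappa\le1/(4B)$, and let $\eta(t)=\int_0^t(p_1+p_2)$. For $|x|\le1$, define
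$$\lambda^x=\lambda_*+\frac{xp_1}{1-x\eta},\qquad\gamma^x=\gamma_*+\frac{xp_2}{1-x\eta}.\tag{10}$$
These hazards satisfy Condition 2. We leave the conditional laws beyond time $1$ unchanged.

The follow-up survival function is $H_*(1-x\eta)$. Hence the conditional density of $(Y,\Delta)$ relative to $P_*$ is exactly $1+x\zeta$, where
$$\zeta=\begin{cases}p_1(Y)/\lambda_*(Y\mid W)-\eta(Y),&Y\le1,\ \Delta=1,\\ p_2(Y)/\gamma_*(Y\mid W)-\eta(Y),&Y\le1,\ \Delta=0,\\ -\eta(1),&Y>1.\end{cases}$$
We have $E_*(\zeta\mid W)=0$ and $|\zeta|\le(B+1)\kappa\le1/2$. The survival function of $T$ is $S_*(\ell)F_\ell(x)$, where
$$F_\ell(x)=\exp\Big\{-\int_0^\ell\frac{xp_1}{1-x\eta}\Big\}.$$

Partition $[0,1]^d$ into cubes $Q_j$ of side $h$. Fix a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$ that equals $1$ outside a set of measure $t_1^2/2$. Let $\chi$ consist of a rescaled copy of it in each cube.

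For signs $\sigma_j\in\{-1,1\}$, let $P_\sigma$ use (10) with $x=\sigma_j\chi(w)$ on $Q_j$. Let $\bar P$ be the average of $P_\sigma^n$ over independent uniform signs. Put $V_j=E_*[\mathbb 1_{Q_j}\chi^2\zeta^2]\lesssim h^d\kappa^2$. Then
$$E_*\Big(\frac{d\bar P}{dP_*^n}\Big)^2=E_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma_j'V_j\Big)^n\le\prod_j\cosh(nV_j)\le\exp\{O(n^2h^d\kappa^4)\}.\tag{11}$$

**Coverage under the perturbations.** Splitting $F_\ell$ into its even and odd parts gives
$$\Psi(P_\sigma;\hat L)-\Psi(P_*;\hat L)=Z+\sum_j\sigma_je_j,\tag{12}$$
where
$$Z=E_{W,U}\Big[S_*(\hat L)\Big\{\frac{F_{\hat L}(\chi)+F_{\hat L}(-\chi)}2-1\Big\}\Big].$$
Both $Z$ and the $e_j$ are determined by $\hat L$. If $|p_1|\le\kappa_1$, then $|e_j|\lesssim\kappa_1h^d$.

Given the data, the signs are independent. If $Q_j$ contains $N_j$ observations, the posterior log-odds of $\sigma_j$ are $O(\kappa N_j)$, and so is its posterior mean. Bounding the conditional mean and standard deviation of the sum gives
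$$E\Big|\sum_j\sigma_je_j\Big|\lesssim\kappa_1(\kappa nh^d+h^{d/2}).\tag{13}$$

For $\kappa_1,\kappa_2>0$ and $\kappa=2\kappa_1+\kappa_2$, we use two choices of perturbation:

- **(I)** $p_1=\kappa_1$ and $p_2=\kappa_2$.
- **(II)** $p_1(t)=\kappa_1\operatorname{sign}(t-t_1/2)\mathbb 1\{t\le t_1\}$ and $p_2=\kappa_2-p_1$.

**Lemma 10.** *There is a constant $c_1>0$ with the following property. Suppose*
$$\kappa\le c_1,\qquad n^2h^d\kappa^4\le c_1,\qquad\kappa nh^d+h^{d/2}\le c_1\kappa_2.\tag{14}$$
*In case (II), suppose also that $\hat L\in\mathcal L_\omega$ and $\omega(\kappa_1+\kappa_2)\le c_1\kappa_2$. If $\hat L$ has coverage at least $1-\alpha$ with probability at least $1/2$ under every $P_\sigma$, then*
$$\Psi(P_*;\hat L)-(1-\alpha)\gtrsim\kappa_1\kappa_2$$
*with probability at least $1/4$ under $P_*$.*

*Proof.* We first show that $\Psi(P_*;\hat L)\le1-\alpha/2$ implies $Z\le-c_2\kappa_1\kappa_2$. Here $c_2>0$ does not depend on $c_1$, once $c_1$ is small.

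In case (I), direct differentiation gives
$$F_\ell''(x)=-\frac{\kappa_1\kappa_2\ell^2F_\ell(x)}{\{1-x(\kappa_1+\kappa_2)\ell\}^2}.$$
Thus $-Z\gtrsim\kappa_1\kappa_2E_{W,U}(\chi^2\hat L^2)$. Miscoverage is at most $B\,E_{W,U}\hat L$, so $E_{W,U}\hat L\ge t_1$. By the choice of $\chi$, $E_{W,U}(\chi^2\hat L^2)\ge t_1^2/2$.

In case (II), $\eta(t)=\kappa_2t$ and $\int_0^{t_1}p_1=0$. The function $t/(1-x\kappa_2t)$ has derivative at least $1/4$. Hence, for $\ell\ge t_1$,
$$-\log F_\ell(x)=x^2\kappa_2\int_0^{t_1}\frac{t\,p_1(t)}{1-x\kappa_2t}\,dt\ge\frac{x^2\kappa_1\kappa_2t_1^2}{16}.$$
The event $\{\chi=1,\ \hat L\ge t_1\}$ has probability at least $1/2$. For $\ell<t_1$ we have $|F_\ell''|\lesssim\kappa_1(\kappa_1+\kappa_2)$, so the event $\{\hat L<t_1\}$ contributes $\lesssim\omega\kappa_1(\kappa_1+\kappa_2)\le c_1\kappa_1\kappa_2$ to $Z$. This proves the claim for small $c_1$.

By (13), (14) and Markov's inequality, $|\sum_j\sigma_je_j|\le c_2\kappa_1\kappa_2/2$ with probability at least $7/8$ when $c_1$ is small. On this event, (12) shows that coverage of at least $1-\alpha$ under $P_\sigma$ implies
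$$\Psi(P_*;\hat L)\ge1-\alpha+\tfrac12\min(\alpha,\ c_2\kappa_1\kappa_2).$$
This inequality therefore has $\bar P$-probability at least $3/8$. By (11), the total variation distance between $\bar P$ and $P_*^n$ is at most $1/8$ for small $c_1$. ∎

*Proof of Theorem 5, upper bound.* Use the hazards of $P_*$ as the fitted hazards. Fix $\omega_0\in(0,1)$ with $(1-\omega_0)P_*(T>1)+\omega_0\le1-\alpha$, and shorten with probability $\omega\wedge\omega_0$. Then $\Psi_1\le1-\alpha$ under $P_*$.

If $\Psi(P_*;L_\tau)\le1-\alpha/2$, then $\tau\ge\alpha/2$, so $q_\tau\ge t_1$ everywhere. Hence every candidate lies in $\mathcal L_\omega$.

In (1), replace the Wald margin by $M\{n^{-1/2}+\delta(r,\omega)\}$ for a large constant $M$. Apply Theorem 1 and Hoeffding's inequality at the point $\tau^*$ from the proof of Lemma 9. This shows that the rule is PAC on $\mathcal P(r)$ for every $n$.

Under $P_*$, all remainders vanish. The argument for Lemma 9(b), with (8), gives $\mathcal E\lesssim n^{-1/2}+\delta(r,\omega)$. If the set in (1) is empty, the margin exceeds $\alpha$ and the same bound holds.

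*Lower bound.* Let $c>0$ be a small constant. First replace $\lambda_*$ by $\lambda_*+cn^{-1/2}$ on $[0,1]$. The resulting law lies in $\mathcal P(r)$, and the Kullback–Leibler divergence between the $n$-sample laws is $O(c^2)$. Every bound with $\Psi(P_*;L)\le1-\alpha/2$ has $EL\ge t_1$, so it loses coverage $\gtrsim cn^{-1/2}$. Pinsker's inequality and the PAC property give $\mathcal E\gtrsim n^{-1/2}$.

Next use (I) with $\kappa_1=c(r_S\wedge r_H)$ and $\kappa_2=c(r_G\wedge r_H)$. Every $P_\sigma$ lies in $\mathcal P(r)$, and (14) holds for small enough $h$. Lemma 10 gives $\mathcal E\gtrsim\delta(r,1)$. This is of order $\delta(r,\omega)$ if $\omega\ge c_1/2$ or $r_H\ge r_S\wedge r_G$.

In the remaining case, use (II) with
$$\kappa_2=cr_H,\qquad\kappa_1=c^2\min(r_S,\ r_G,\ r_H/\omega).$$
The survival, censoring and follow-up hazards change by at most $2\kappa_1$, $2(\kappa_1+\kappa_2)$ and $2\kappa_2$, so $P_\sigma\in\mathcal P(r)$. Also $\omega(\kappa_1+\kappa_2)\le(c+\omega)\kappa_2\le c_1\kappa_2$. For small $h$, Lemma 10 gives $\mathcal E\gtrsim\kappa_1\kappa_2\asymp\delta(r,\omega)$. ∎

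*Proof of Theorem 6.* As a function of $w$, the factor $x/(1-x\eta)$ in (10) has Hölder norm $\lesssim h^{-s}$, uniformly in $t$ and $\sigma$. A hazard therefore stays in the Hölder ball when its coefficient is at most a small multiple of $h^s$. For large $n$, a uniformly APAC procedure meets the coverage hypothesis of Lemma 10.

For (a), use (I) with $\kappa_1=\kappa_2=ch^s$ and $h\asymp n^{-2/(d+4s)}$. Since $s<d/4$, we have $nh^d\to0$ and $h^{d/2}=o(h^s)$. Thus (14) holds for small $c$, and $\mathcal E\gtrsim h^{2s}$.

For (b), take $h\asymp n^{-2/d}$ and use:

- (I) with $(\kappa_1,\kappa_2)=(ch^s,c)$ when $\lambda_0$ is smooth;
- (I) with $(\kappa_1,\kappa_2)=(c,ch^s)$ when $\gamma_0$ is smooth;
- (II) with $(\kappa_1,\kappa_2)=(c,ch^s)$ when $\mu_0$ is smooth and $\omega=0$.

Since $s<d/2$, we have $nh^d+h^{d/2}\asymp n^{-1}=o(h^s)$. Thus (14) holds for small $c$, and $\mathcal E\gtrsim h^s$. ∎

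*Proof of Proposition 7.* (a) Take $p_1=-p_2=\kappa_1=cr$ for a small constant $c$. Then $P_\sigma\in\mathcal P(r,r,0)$ and $F_\ell(x)=e^{-x\kappa_1\ell}$.

When $\hat L$ is used as an upper bound, its coverage is $1-\Psi(P;\hat L)$. If this is at least $1-\alpha$ under $P_\sigma$, then $E_{W,U}\hat L\ge t_1$. Hence $Z\gtrsim\kappa_1^2E_{W,U}(\chi^2\hat L^2)\gtrsim r^2$.

Take $h$ small in (11)–(13). As in Lemma 10, $1-\Psi(P_*;\hat L)$ exceeds $1-\alpha$ by a constant multiple of $r^2$ with probability at least $1/4$ under $P_*$. For a fixed nonzero bound, the same construction shows that coverage has no uniformly consistent estimator, even when $H_0$ is known.

(b) Fix both hazards at $1$ beyond the horizon. The hazard pairs with values in $[1,2]$ form a complete metric space under $\|\cdot\|$. Given an APAC procedure, let $\mathcal A_k$ be the set of laws at which coverage is at least $1-\alpha$ with probability at least $1/2$ for every $n\ge k$. These sets cover the space.

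Each $\mathcal A_k$ is closed. Indeed, convergence of hazards implies convergence of the $n$-sample laws in total variation, and convergence of $\Psi(\cdot\,;L)$ uniformly in $L$. At a limit point, coverage is therefore at least $1-\alpha-x$ with probability at least $1/2$ for every $x>0$. Now let $x\downarrow0$.

By Baire's theorem, some $\mathcal A_k$ contains a ball. After moving its center slightly and reducing its radius, we may assume that the center $P_*$ has hazards bounded away from $1$ and $2$.

Use (I) with small fixed $\kappa_1=\kappa_2$, so that every $P_\sigma$ lies in the ball. For each $n\ge k$, choose $h$ to satisfy (14). By Lemma 10, the excess coverage at $P_*$ exceeds a positive constant with probability at least $1/4$ for every $n\ge k$. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

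Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika* 104.

Candès, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. *J. R. Stat. Soc. B* 85.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Farina, R., Tchetgen Tchetgen, E. J. and Kuchibhotla, A. K. (2025). Doubly robust and efficient calibration of prediction sets for censored time-to-event outcomes. arXiv:2501.04615.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Gui, Y., Hore, R., Ren, Z. and Barber, R. F. (2024). Conformalized survival analysis with adaptive cut-offs. *Biometrika* 111.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

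Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Qiu, H., Dobriban, E. and Tchetgen Tchetgen, E. (2023). Prediction sets adaptive to unknown covariate shift. *J. R. Stat. Soc. B* 85.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Sesia, M. and Svetnik, V. (2024). Doubly robust conformalized survival analysis with right-censored data. arXiv:2412.09729.

Si, W. and Qiu, H. (2025). Training-set conditionally valid prediction sets with right-censored data. arXiv:2505.02213.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

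Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*.

Wang, Y., Levis, A. W., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.* 119.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.
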